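# Perfect versus Exponentially Accurate Learning in the Ultra-Wide Soft Committee Machine with ReLU-Type Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a soft committee machine with $K$ hidden units that learns from $P=\alpha NM$ Gaussian examples of a teacher with $M$ orthonormal units. We let $N,K\to\infty$ at any relative rate, including $K\gg N$, and then $M\to\infty$. The activation $g$ is Lipschitz, has a linear odd part, and has a nonzero second Hermite coefficient, as is the case for ReLU, GELU, SiLU and softplus. At inverse temperature $K/(MT)$ we prove a variational formula for the quenched free energy and the generalization error, with no symmetry ansatz. It yields a dichotomy for noiseless labels: perfect generalization occurs at finite $\alpha$ if and only if $g''$ is square integrable under the Gaussian measure. The threshold is then sharp and exceeds three. For ReLU and large $\alpha$, both the zero-temperature Gibbs error and the worst error at vanishing training error lie between $e^{-3.94\alpha}$ and $e^{-2.47\alpha}$. For ReLU at $T>0$ and label-noise variance $\gamma$, the plateau ends continuously at $\alpha_c=(\pi-2)/2+2\pi\max(T,\gamma)$. The large-$\alpha$ error is then $T/(3\alpha)$ without noise and of order $\gamma\ln\alpha/\alpha$ with noise.

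## I. INTRODUCTION

Neural networks are usually much wider than the rule they have to learn. Statistical mechanics can measure what this surplus costs. In a teacher–student model, one computes the typical generalization error as a function of the number of examples per teacher weight [1].

The soft committee machine (SCM) is the standard two-layer model for such calculations. For a student as wide as its teacher, the specialization transition is predicted to be first order for sigmoidal units [2] and continuous for ReLU units [3]. Afanah and Rosenow [4] computed the quenched free energy of the matched ReLU machine under replica and site symmetry. They found $\alpha_c=(\pi-2)/2+2\pi T$ and the asymptotic error $T/(2\alpha)$. The latter agrees with the sigmoidal result, so they concluded that the activation matters at the transition but not at large $\alpha$. They left open the ultra-wide regime, which they had treated earlier in the annealed approximation [5].

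Here we solve that regime for a class of ReLU-type activations. The roles turn out to be reversed. For ReLU without label noise, the transition point is the one found in Ref. [4], while the large-$\alpha$ behavior depends decisively on the activation. If $g''$ is square integrable, then above a finite threshold every student that fits noiseless data generalizes perfectly, whatever its width. Otherwise no such threshold exists. For ReLU, reaching a small error $\varepsilon$ takes of order $NM\ln(1/\varepsilon)$ examples. The reason is that a kink lets surplus units absorb residual errors separately at every dyadic angular distance from a teacher vector. All statements refer to Gaussian inputs, equal positive output weights, and the limit $N,K\to\infty$ followed by $M\to\infty$.

The closest exact results concern quadratic activations, where an infinitely wide student reduces to low-rank matrix recovery [6,7]. For general activations, the infinite-width problem is convex [8,9], and norm-based bounds give errors that decay as powers of the sample size [8]. The rigorous formula of Ref. [10] concerns Bayes-optimal students of fixed width. Wide networks have been studied by nonrigorous methods in Refs. [11,12].

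Our proof compares the network with a Gaussian process, a replacement used heuristically in Ref. [13]. We justify it by a Lindeberg argument in the spirit of Ref. [14] and then apply Gordon's inequalities [15]. The remaining spin-glass problem is solved with Bolthausen's conditioning [16] and Subag's bands [17], a combination related to that of Huang and Sellke [18]. Section II defines the model and states the free energy. Section III derives the learning curves. The appendices prove the free-energy formula.

## II. METHOD

The inputs are standard Gaussian vectors $x\in\mathbb R^N$. With the normalization of Ref. [5], the student and teacher outputs are

$$
\sigma(x)=\frac{\sqrt M}{K}\sum_{i=1}^K g(J_i\cdot x),\qquad \tau(x)=\frac1{\sqrt M}\sum_{j=1}^M g(B_j\cdot x).
$$

The $J_i$ are unit vectors and the $B_j$ are orthonormal. There are $P=\lfloor\alpha NM\rfloor$ independent examples with labels $y^\mu=\tau(x^\mu)+\sqrt\gamma z^\mu$, where $z^\mu$ is independent standard Gaussian noise and $\gamma\ge0$. The training and generalization errors are

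$$
\epsilon_t=\frac1{2P}\sum_\mu[\sigma(x^\mu)-y^\mu]^2,\qquad \varepsilon_g=\tfrac12\mathbb E_x[\sigma(x)-\tau(x)]^2 .
$$

The Gibbs measure has density $e^{-\beta P\epsilon_t}/Z$ with respect to the uniform probability measure on the weights. We set

$$
\beta=\frac K{MT},\qquad f=-\frac T{NK}\ln Z .
$$

This scaling balances energy and entropy. For $K=M$ it reduces to $T=1/\beta$.

We first let $N\to\infty$, with $K=K_N\to\infty$ at an arbitrary rate, and then let $M\to\infty$. Convergence in probability and "with high probability" (w.h.p.) refer to this iterated limit. Constants $c,C>0$ do not depend on $N,K,M$.

**Assumption.** Throughout, $g$ is Lipschitz, its odd part is linear, and $\mathbb E[(z^2-1)g(z)]\ne0$ for standard Gaussian $z$.

For unit vectors with overlap $q$, the Hermite expansion gives

$$
\mathbb E\,g(w\cdot x)g(w'\cdot x)=\xi_0+\xi_1q+\xi(q),\qquad \xi(q)=\sum_{p=2,4,\dots}\xi_pq^p .
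$$

Here $\xi_p\ge0$, $\xi_2>0$ and $\xi'(1)<\infty$. Infinitely many $\xi_p$ are positive, since $g$ is not a polynomial. Moreover $\xi''(1)=\mathbb E g''(z)^2$, which is infinite unless the distributional derivative $g''$ is a square-integrable function. For ReLU, $\xi'(q)=\arcsin(q)/2\pi$.

### A. Order parameter

A hidden unit has a component $v$ in directions shared with many other units, and a remainder that is nearly orthogonal to most other units. The order parameter is the law of $v$. It lives in a Hilbert space $V$, the completed union of the increasing spaces

$$
V_0=\mathbb R^M,\qquad V_{k+1}=V_0\oplus\bigoplus_{p=2,4,\dots}\mathrm{Sym}^{p-1}V_k .
$$

The basis $e_1,\dots,e_M$ of $V_0$ represents the teacher. By construction there are isometries $\iota_p:\mathrm{Sym}^{p-1}V\to V$ whose ranges are orthogonal to each other and to $V_0$. For $|v|\le1$ put

$$
a(v)=\sum_p\sqrt{p\xi_p}\;\iota_p\big(v^{\otimes(p-1)}\big),\qquad h(v)=v\cdot a(v).
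$$

Then $a(v)\perp V_0$ and $a(v)\cdot a(v')=\xi'(v\cdot v')$.

Let $\nu$ be a finitely supported probability measure on the open unit ball of $V$, and let $\nu_*=M^{-1}\sum_j\delta_{e_j}$. The distance of $\nu$ from the teacher is given by

$$
D(\nu)^2=M\sum_p\xi_p\Big\|\int v^{\otimes p}\,d(\nu-\nu_*)\Big\|^2 .
$$

Projecting each tensor onto the corresponding teacher tensor gives

$$
D(\nu)^2\ge\sum_p\xi_p(1-\Delta_p)^2,\qquad \Delta_p=\int\sum_j(v\cdot e_j)^p\,d\nu\le\int|v|^p\,d\nu. \tag{1}
$$

### B. Free energy

The remainder of a unit with $|v|^2=q$ contributes the Crisanti–Sommers expression

$$
F(\theta,q)=\inf_\chi\mathcal P_q(\chi),\qquad \mathcal P_q(\chi)=\frac12\int_q^1\Big[\theta^2\xi''(u)\chi(u)+\frac1{\chi(u)}-\frac1{1-u}\Big]du. \tag{2}
$$

The admissible functions $\chi$ are concave, nonincreasing, and equal to $1-u$ near $u=1$. The function $F$ is nonnegative and vanishes at $\theta=0$. It is convex in $\theta$, being a limit of free entropies (Appendix B). Define

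$$
\Omega_b(q)=\tfrac T2\ln(1-q)+TF(b/T,q),\qquad E(q)=\lim_{\theta\to\infty}F(\theta,q)/\theta .
$$

The trial function $\chi=\min(c,1-u)$, optimized over $c$, and the arithmetic–geometric mean inequality give

$$
E(q)^2\le(1-q)[\xi'(1)-\xi'(q)], \tag{3}
$$

$$
\Omega_b(q)\ge b\int_q^{q'}\sqrt{\xi''}+\tfrac T2\ln(1-q')\quad(q\le q'<1),\qquad E(q)\ge\int_q^1\sqrt{\xi''}. \tag{4}
$$

For $r>0$ and $b\ge0$, with extrema taken over all $M$ and all $\nu$ with $D(\nu)\le r$, set

$$
\Psi(r,b)=\sup\int\big[bh(v)+\Omega_b(|v|^2)\big]d\nu,
$$

$$
W(r)=\sup\int\big[h(v)+E(|v|^2)\big]d\nu,\qquad S(r)=\inf\int-\tfrac12\ln(1-|v|^2)\,d\nu .
$$

The spaces for $M_1$ and $M_2$ embed orthogonally in the space for $M_1+M_2$. Mixing two measures with weights proportional to $M_1$ and $M_2$ averages both $D^2$ and the integrals. By Fekete's lemma, each extremum over $M$ is therefore a limit as $M\to\infty$.

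Since $D$ is convex in $\nu$, the functions $\Psi$, $W$ and $-S$ are concave and nondecreasing in $r$. The function $W$ is bounded and nonnegative. We also have

$$
S(r)\to\infty\quad\text{as }r\to0. \tag{5}
$$

Indeed, a bound on $\int|\ln(1-|v|^2)|\,d\nu$ forces $\Delta_p\to0$ uniformly as $p\to\infty$, and then (1) bounds $D$ away from zero.

The free energy at distance $r$ from the teacher is

$$
\phi(r)=\max_{b\ge0}\Big[b\sqrt{\alpha(r^2+\gamma)}-\frac{b^2}2-\Psi(r,b)\Big]. \tag{6}
$$

Because $\Psi\le bW-TS$, it obeys

$$
\phi(r)\ge\tfrac12\Big(\sqrt{\alpha(r^2+\gamma)}-W(r)\Big)_+^2+TS(r). \tag{7}
$$

**Theorem 1.** Let $g$ satisfy the Assumption, and let $\alpha>0$.

(a) For $T>0$ and $\gamma\ge0$, the function $\phi$ has a unique minimizer $r_*$, which depends continuously on $\alpha$. In probability, $f\to\phi(r_*)$, and the error $\varepsilon_g$ of a Gibbs sample tends to $r_*^2/2$.

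(b) Let $\gamma=0$ and $W(r)<\sqrt\alpha\,r$. There is $c>0$ such that w.h.p. every student, of any width, with $\varepsilon_g\ge r^2/2$ has $\epsilon_t\ge c$.

The proof is given in Appendices A–C.

## III. RESULTS AND DISCUSSION

Write $\varepsilon(\alpha,T,\gamma)=r_*^2/2$. For noiseless labels we consider two further quantities:

- The zero-temperature Gibbs error is $\varepsilon_0(\alpha)=\liminf_{T\to0}\varepsilon(\alpha,T,0)$.
- The worst-case error $\varepsilon_{\max}(\alpha)$ is the infimum of all $\varepsilon$ for which there is $c>0$ such that w.h.p. every student, of any width, with $\epsilon_t<c$ has $\varepsilon_g\le\varepsilon$.

The mean Gibbs training error is at most $f/\alpha+o(1)$. For $\gamma=0$ this tends to zero with $T$, as the trial measures $\delta_{me_1}$ with $M=1$ and $m\to1$ show. Hence $\varepsilon_0\le\varepsilon_{\max}$.

**Theorem 2.** Let $g$ satisfy the Assumption, and let $\gamma=0$.

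(a) If $\mathbb Eg''(z)^2<\infty$, there is a finite $\alpha_*$ such that $\varepsilon_{\max}=0$ for $\alpha>\alpha_*$ and $\varepsilon_0>0$ for $\alpha<\alpha_*$. It satisfies

$$
\alpha_*=\lim_{r\to0}\frac{W(r)^2}{r^2}\ge1+\frac{4\xi''(1)}{\xi'(1)+\xi''(1)}>3 .
$$

(b) If $\mathbb Eg''(z)^2=\infty$, then $\varepsilon_0(\alpha)>0$ for every $\alpha$.

(c) For ReLU, as $\alpha\to\infty$,

$$
e^{-(c_++o(1))\alpha}\le\varepsilon_0(\alpha)\le\varepsilon_{\max}(\alpha)\le e^{-(c_--o(1))\alpha},
$$

$$
c_-=\frac{\Gamma(1/4)^2}{3\sqrt\pi}=2.472\ldots,\qquad c_+=\frac{3\,\Gamma(1/4)^2}{4\sqrt{2\pi}}=3.933\ldots
$$

**Theorem 3.** Let $g$ be ReLU, and fix $T>0$ and $\gamma\ge0$.

(a) The error $\varepsilon(\alpha,T,\gamma)$ equals $\frac18-\frac1{4\pi}$ for $\alpha\le\alpha_c$ and is strictly smaller for $\alpha>\alpha_c$, where

$$
\alpha_c=\frac{\pi-2}2+2\pi\max(T,\gamma).
$$

(b) If $\gamma=0$, then $\varepsilon\sim T/(3\alpha)$ as $\alpha\to\infty$.

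(c) If $\gamma>0$, then $0.03\le\alpha\varepsilon/(\gamma\ln\alpha)\le0.53$ for all large $\alpha$.

The plateau is half as high as that of the matched machine in Ref. [4]. For $\gamma\le T$ it ends at the same $\alpha$.

### A. The end of the plateau

**Lemma 1.** Let $m$ be the length of the projection of $v$ onto $V_0$, and let $\theta=b/T$. For every admissible $\chi$ on $[0,1]$,

$$
bh(v)+\Omega_b(|v|^2)\le T\Big[\mathcal P_0(\chi)-\frac{m^2}{2\chi(0)}\Big].
$$

*Proof.* Let $v_k$ be the projection of $v$ onto $V_k$, with $v_{-1}=0$. Put $q_k=|v_k|^2$ and $q=|v|^2$. The projection of $a(v)$ onto $V_{k+1}$ is $a(v_k)$. Hence

$$
\theta h(v)\le\sum_{k\ge0}\theta\sqrt{[\xi'(q_k)-\xi'(q_{k-1})](q_{k+1}-q_k)}\le\frac12\int_0^q\theta^2\xi''\chi+\frac12\int_{m^2}^q\frac1\chi .
$$

The second step uses the mean inequality with weight $\chi(q_k)$, and the monotonicity of $\chi$. Now add $\Omega_b(q)/T\le\frac12\ln(1-q)+\mathcal P_q(\chi)$. ∎

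Put $r_0^2=\xi(1)$, so that $D(\delta_0)=r_0$. Lemma 1 gives

$$
\Psi(r,b)\le\Omega_b(0)\le\frac{b^2r_0^2}{2T}, \tag{8}
$$

and the first inequality is an equality for $r\ge r_0$. Thus $r_*\le r_0$.

*Proof of Theorem 3(a).* For ReLU, $r_0^2=\frac14-\frac1{2\pi}$. Under the constraint $\chi\le1-u$, the integrand of (2) is minimized pointwise by

$$
\chi_*(u)=\min\Big\{1-u,\ \frac{\sqrt{2\pi}}\theta(1-u^2)^{1/4}\Big\}.
$$

This function is admissible, so it is the minimizer. Put $\chi_0=\chi_*(0)$ and

$$
\lambda_b=2\pi T/\chi_0=\max(2\pi T,\sqrt{2\pi}\,b).
$$

We show that the left derivative of $\Psi(\cdot,b)$ at $r_0$ is $\lambda_br_0$.

Apply Lemma 1 to $\chi=\min(\chi_*,c)$ with $c=c(m)=\chi_0(1-m^2)^{1/4}$. Writing $t=\chi_*^{-1}(c)$, we have

$$
\frac d{dm}\Big[\mathcal P_0(\chi)-\frac{m^2}{2c}\Big]=\frac{c'}{2c^2}\big[\theta^2c^2\xi'(t)-t+m^2\big]-\frac mc .
$$

The last bracket is nonnegative. If $\chi_0=1$, this holds because $t=1-c\le m^2$. Otherwise it holds because

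$$
\theta^2c^2\xi'(t)=\sqrt{1-m^2}\arcsin t\ge t-m^2 .
$$

Moreover $c'\le0$. Also $m(1-m^2)^{-1/4}\ge\arcsin m$, since $\sin y/\sqrt{\cos y}$ has derivative at least one. Integrating in $m$ gives

$$
bh(v)+\Omega_b(|v|^2)\le\Omega_b(0)-\lambda_b\xi(m).
$$

Expanding $D^2$ shows that $D^2\ge r_0^2-2\int\xi(m)\,d\nu$. Therefore

$$
\Psi(r,b)\le\Omega_b(0)-\tfrac12\lambda_b(r_0^2-r^2). \tag{9}
$$

For the converse take $M=1$ and $\nu=\delta_v$, where $v=m\sum_{k\ge0}\vartheta^k\iota_2^ke_1$ and $0\le\vartheta<1$. Then

$$
|v|^2=\frac{m^2}{1-\vartheta^2},\qquad h(v)=\frac{\vartheta|v|^2}{\sqrt{2\pi}},\qquad D^2=r_0^2-\frac{m^2}{2\pi}+O(m^4).
$$

With $\vartheta_0=\theta\chi_0/\sqrt{2\pi}\le1$, we obtain

$$
bh(v)+\Omega_b(|v|^2)=\Omega_b(0)-\frac{Tm^2}{2\chi_0}\,\frac{1+\vartheta_0^2-2\vartheta_0\vartheta}{1-\vartheta^2}+o(m^2).
$$

The last fraction tends to one as $\vartheta\to\vartheta_0$. So (9) is sharp to first order as $r\uparrow r_0$, locally uniformly in $b$.

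Let $b_0$ be the maximizer in (6) at $r_0$, which is positive by (8), and put $Y=r_0^2+\gamma$. The left derivative of $\phi$ at $r_0$ is

$$
r_0\big(b_0\sqrt{\alpha/Y}-\lambda_{b_0}\big).
$$

By convexity, $r_*=r_0$ exactly when this is nonpositive. That is always so if $\alpha\le2\pi Y$. If $\alpha>2\pi Y$, the condition reads $b_0\le b_1$, where $b_1=2\pi T\sqrt{Y/\alpha}<\sqrt{2\pi}\,T$. For $b\le\sqrt{2\pi}\,T$ we have $\Omega_b(0)=b^2r_0^2/2T$. By concavity in $b$, the condition $b_0\le b_1$ is thus equivalent to $\sqrt{\alpha Y}\le b_1(1+r_0^2/T)$, that is, to $\alpha\le2\pi(r_0^2+T)$. ∎

### B. The regime $\alpha\to\infty$

Large $\alpha$ probes the behavior of $W$, $\Psi$ and $S$ near $r=0$. Write $\ell=\ell(r)=\ln r^{-2}$.

**Lemma 2.** If $\xi''(1)<\infty$, then $W(r)\le Cr$. For ReLU, as $r\to0$ and uniformly in $b$ and $T$,

$$
W(r)\le(1+o(1))\,r\sqrt{\ell/c_-}, \tag{10}
$$

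$$
\Psi(r,b)\ge(1-o(1))\,br\sqrt{\ell/c_+}-(1+o(1))\,T\ell/3, \tag{11}
$$

$$
S(r)=\ell/3+\mathrm{const}+o(1),\qquad \Psi(r,b)\ge-TS(r). \tag{12}
$$

*Proof.* **Upper bounds on $W$.** Let $D(\nu)\le r$. For each $v$, choose $e\in\{\pm e_j\}$ maximizing $v\cdot e$, and put $t=1-v\cdot e$. Then $\sum_j(v\cdot e_j)^p\le(1-t)^{p-2}$. With $y(z)=\int(1-e^{-zt})\,d\nu$, inequality (1) gives

$$
\sum_p\xi_p\,y(p-2)^2\le r^2. \tag{13}
$$

A single term with $p\ge4$ and $\xi_p>0$ shows that $\int t\,d\nu\le Cr$.

Since $a\perp V_0$, we can write

$$
h(v)=v\cdot a(e)+(v-e)\cdot(a(v)-a(e)).
$$

By (3) and the Cauchy–Schwarz inequality,

$$
h(v)+E(|v|^2)\le v\cdot a(e)+2\omega(t),\qquad \omega(t)^2=t[\xi'(1)-\xi'(1-t)].
$$

The vectors $e_j$ and $a(e_j)$ are mutually orthogonal, and $|v-e|^2\le2t$. Hence $v\cdot a(e)$ differs by at most $Ct$ from the quadratic form $\sum_j(v\cdot e_j)(v\cdot a(e_j))$. This form vanishes at each $e_j$ and has Hilbert–Schmidt norm at most $\sqrt{M\xi'(1)}$. By the $p=2$ term of $D$, its $\nu$-integral is at most $Cr$. Thus

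$$
\int(h+E)\,d\nu\le Cr+2\int\omega(t)\,d\nu. \tag{14}
$$

If $\xi''(1)<\infty$, then $\omega(t)\le Ct$, and the first claim follows.

For ReLU,

$$
\xi_{2k}=\frac{4^{1-k}}{4\pi k(2k-1)}\binom{2k-2}{k-1}.
$$

With $A=(2\pi^3)^{-1/2}$, we have

$$
\xi_p\sim Ap^{-5/2},\qquad \xi'(1)-\xi'(1-t)=A\sqrt{\pi t}\,(1+O(t)).
$$

Put $\Gamma_0=\frac43\Gamma(\frac14)$, so that

$$
\Gamma_0\int t^{3/4}d\nu=\int_0^\infty z^{-7/4}y(z)\,dz .
$$

Fix $\eta>0$. Since $y$ increases, (13) gives

$$
\int_{z_0}^\infty z^{-5/2}y(z)^2dz\le2(1+\eta)r^2/A
$$

for some $z_0=z_0(\eta)$. We also have $y(z)\le\min(1,Crz)$, so the ranges $z<z_0$ and $z>r^{-4/3}$ contribute $O(r)$. On the remaining range, Cauchy–Schwarz yields

$$
\Gamma_0\int t^{3/4}d\nu\le(1+o(1))\,r\sqrt{\frac2A\cdot\frac{2\ell}3}.
$$

Insert this into (14), using $\omega(t)=(A\sqrt\pi)^{1/2}t^{3/4}+O(t)$. Since $16\sqrt\pi/(3\Gamma_0^2)=1/c_-$, this proves (10).

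**Lower bound on $\Psi$.** Take $M=1$ and $v=(1-t)e_1$, so that $h(v)=0$. Give $t$ the density $\delta\,t^{-7/4}$ on $[1/n,1]$, where $\delta\sim\frac34n^{-3/4}$. A fine discretization makes the support finite. We have

$$
1-\Delta_p\le\min\{1,(\Gamma_0+o_p(1))\,\delta p^{3/4}\},
$$

and (1) is an equality for this measure. Hence

$$
D^2\le(1+o(1))\tfrac A2\Gamma_0^2\delta^2\ln n .
$$

Choose $n$ so that the right side equals $r^2$. Then $\ln n\sim2\ell/3$.

Apply (4) with $1-q'=(1-q)/\ln n$. For small $t$, the integral in (4) is $(1+o(1))\frac43\,2^{1/4}(A\sqrt\pi)^{1/2}t^{3/4}$. Its average is

$$
(1+o(1))\tfrac43\,2^{1/4}(A\sqrt\pi)^{1/2}\delta\ln n=(1+o(1))\,r\sqrt{\ell/c_+}.
$$

The logarithmic term in (4) is at least $-\frac T2\ln(n\ln n)$. This proves (11).

**The entropy.** Choose $m$ so that

$$
r^2=\sum_p\xi_p(1-m^p)^2=\xi(1)-2\xi(m)+\xi(m^2).
$$

If $D(\nu)\le r$, then (1) and Cauchy–Schwarz give

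$$
\int\psi(|v|^2)\,d\nu\ge\psi(m^2),\qquad \psi(q)=\sum_k\xi_{2k}(1-m^{2k})q^k .
$$

Both $k^2\xi_{2k}$ and $(1-m^{2k})/k$ decrease in $k$. So the coefficients of $\psi'$ decrease, and $(1-q)\psi'(q)$ is a decreasing function. Thus $\psi$ is increasing and concave as a function of $-\ln(1-q)$.

Jensen's inequality now gives $S(r)\ge-\frac12\ln(1-m^2)$. Equality is attained by $\delta_{me_1}$ with $M=1$, for which $h=0$. Finally $r^2\sim\mathrm{const}\cdot(1-m)^{3/2}$, which proves (12). ∎

*Proof of Theorem 3(b).* By (12), $\phi(r)\le\alpha r^2/2+TS(r)$. Taking $r^2=1/\alpha$ gives $\phi(r_*)\le\frac T3\ln\alpha+C$. By (7), this excludes $r_*<1/\alpha$.

For $r\ge1/\alpha$, (10) gives $W(r)=o(\sqrt\alpha\,r)$ uniformly, so $r_*\to0$. In the variable $y=\alpha r^2$, the upper and lower bounds combine to

$$
\phi=(1+o(1))\frac y2-\frac T3\ln y+\frac T3\ln\alpha+\mathrm{const}+o(1).
$$

The minimizer therefore satisfies $y\to2T/3$. ∎

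*Proof of Theorem 3(c).* Put $\tilde\phi=\phi-\alpha\gamma/2-\frac T3\ln\alpha$ and $y=\alpha r^2$. At $y=\gamma\ln\alpha/c_+$, inequality (11) gives

$$
\tilde\phi\le-(1-o(1))\frac{\gamma\ln\alpha}{2c_+}.
$$

On the other hand, (7) and (12) give, for $r\le r_0$,

$$
\tilde\phi\ge\frac y2-\sqrt{\alpha(r^2+\gamma)}\,W(r)-\frac T3\ln y-C .
$$

Boundedness of $W$ forces $r_*\to0$. By (10) and monotonicity, the term containing $W$ is $O(\sqrt{\ln\alpha})$ for $y\le1$, so $y>1$ at the minimizer. Using (10) again, $z=\alpha r_*^2/(\gamma\ln\alpha)$ satisfies

$$
\frac z2-\sqrt{z/c_-}\le-\frac1{2c_+}+o(1).
$$

Hence $0.061\le z\le1.05$ for large $\alpha$. ∎

### C. The zero-temperature limit

*Proof of Theorem 2.* Since $W$ is concave and nonnegative, $W(r)/r$ is nonincreasing. So $\alpha_*=\lim_{r\to0}W(r)^2/r^2$ exists in $(0,\infty]$. For $\alpha>\alpha_*$, Theorem 1(b) applies to every $r>0$, and $\varepsilon_{\max}=0$.

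For $\alpha<\alpha_*$, choose $r$ and $\nu$ with $D(\nu)\le r$ and $\int(h+E)\,d\nu>\sqrt\alpha\,r$. For each $\eta>0$, at the finitely many atoms of $\nu$ we have $F(\theta,q)\ge(E(q)-\eta)\theta-C_\eta$ for all $\theta$. Therefore $\Psi(r,b)\ge b\sqrt\alpha\,r-CT$ for all $b$ and $T$. It follows that

$$
TS(r_*)\le\phi(r_*)\le\phi(r)\le CT .
$$

By (5), $r_*$ stays away from zero as $T\to0$, and so $\varepsilon_0>0$. It remains to estimate $\alpha_*$.

(a) Lemma 2 gives $\alpha_*<\infty$. For the lower bound, take $M=1$ and a point mass at $v=(1-t)e_1+st\,a(e_1)/\xi'(1)$, with $s\ge0$ fixed. As $t\to0$, (4) and Taylor expansion give

$$
h+E\ge t\big(s+2\sqrt{\xi''(1)}\big)+o(t),\qquad D^2=t^2\big(s^2+\xi'(1)+\xi''(1)\big)+o(t^2).
$$

Optimizing over $s$ gives the stated bound. It exceeds three because $\xi''(1)>\xi'(1)$.

(b) Consider the square-summable sequences $\psi_m=(\sqrt{\xi_p}(1-m^p))_p$. Since $\xi''(1)=\infty$, we have $\|\psi_m\|/(1-m)\to\infty$ as $m\to1$. So $\psi_m/\|\psi_m\|$ tends weakly to zero. For every $n$ we can therefore choose $m_1,\dots,m_n$ with

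$$
\Big\|\sum_i\psi_{m_i}/\|\psi_{m_i}\|\Big\|^2<2n .
$$

With $q=m^2$, (4) and the monotonicity of $\xi''$ give

$$
E(q)^2\ge2\int_q^1\xi''(u)(1-u)\,du=2\sum_p\xi_p\Pr\{\mathrm{Bin}(p,1-q)\ge2\}\ge2\|\psi_m\|^2 .
$$

For the last step, require one success in each half of the $p$ trials.

Take $M=1$ and a small $t>0$. Put mass $t/\|\psi_{m_i}\|$ at each $m_ie_1$, and put the remaining mass at $me_1$ with $m$ close enough to one. Then $D\le t\sqrt{2n}$ and $\int(h+E)\,d\nu\ge\sqrt2\,nt$. Hence $\alpha_*\ge n$ for every $n$.

(c) Fix $\eta>0$ and let $\alpha$ be large. If $\ell(r)=(1-\eta)c_-\alpha$, then (10) gives $W(r)<\sqrt\alpha\,r$. Theorem 1(b) yields the upper bound.

If $\ell(r)=(1+\eta)c_+\alpha$, then (11) gives $\phi(r)\le(1+o(1))T\ell(r)/3$ for every $T$. Since $TS(r_*)\le\phi(r)$, (12) gives $\ell(r_*)\le(1+o(1))\ell(r)$ uniformly in $T$. This is the lower bound. ∎

## IV. CONCLUSION

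We have determined the quenched free energy of the ultra-wide SCM for Lipschitz activations with a linear odd part and a nonzero second Hermite coefficient. Within this class, square integrability of $g''$ decides whether finitely many noiseless examples per teacher weight suffice for perfect generalization. GELU, SiLU and softplus pass this test. ReLU fails it and learns exponentially fast in $\alpha$. For ReLU, the transition point of Ref. [4] survives in the ultra-wide limit, but the law $T/(2\alpha)$ does not.

The results have the following limits:

- Perfect generalization means vanishing error in the stated limit. It does not mean exact recovery at finite $N$.
- The exponential rate for ReLU is bracketed by $c_-$ and $c_+$. Its value is not determined here.
- Sigmoidal activations, output weights of both signs, and teachers with $M\propto N$ are not covered.
- We make no claim about training times.

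## APPENDIX A: Gaussian equivalence

For a probability measure $\rho$ on the unit sphere, put

$$
u_\rho=\sqrt M\int g(w\cdot x)\,d\rho(w)-\tau,\qquad d(\rho)=\|u_\rho\|_{L^2},\qquad s(\rho)=\frac1N\mathrm{KL}(\rho\,\|\,\mathrm{uniform}).
$$

A network is identified with the empirical measure of its units, and $\rho_*$ denotes the teacher. With $\Theta_p(\rho)=\sqrt M\int w^{\otimes p}d\rho$, the degree-$p$ Hermite part of $u_\rho$ has squared norm $\xi_p\|\Theta_p(\rho-\rho_*)\|^2$.

Fix $C_0$, and let $\mathcal U=\{u_\rho:d(\rho)\le C_0\}$. On this set, for even $p$,

$$
\|\Theta_p(\rho)\|^2=M\iint(w\cdot w')^p\,d\rho\,d\rho\le\|\Theta_2(\rho)\|^2\le C .
$$

Thus the Hermite tails are uniformly small on $\mathcal U$. By hypercontractivity, the squares $u^2$, $u\in\mathcal U$, are uniformly integrable, uniformly in $N$ and $M$.

The members of $\mathcal U$ need not be nearly Gaussian. However, their non-Gaussian parts have little entropy.

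**Lemma 3.** For each $\eta>0$ and all large $M$, the set $\mathcal U$ splits into at most $e^{C_\eta N}$ classes with the following property. Each class has an orthogonal projector $\Pi$ and a member $u_0$. With $\zeta=\mathbb E[u_0\mid\Pi x]$ and $u'=\mathbb E[u\mid\Pi^\perp x]$:

(i) $\|u-\zeta-u'\|\le\eta$ for every $u$ in the class.

(ii) Any collection of at most $1/\eta$ of the $u'$ is within bounded-Lipschitz distance $\eta$ of a centered Gaussian vector with the same covariance.

*Proof.* We may truncate the Hermite expansion at a fixed degree. Fix $\rho$, and put $\bar\rho=\rho+\rho_*$ and $\Sigma=\Theta_2(\bar\rho)$. The eigenvalues $s_1\ge s_2\ge\dots$ of $\Sigma$ satisfy $\sum s_k^2\le C$. Since the harmonic series diverges, for each $\delta>0$ some $k\le k_0(\delta)$ has $\sqrt{k+1}\,s_{k+1}\le\delta$.

Let $\Pi$ project onto the span of the top $k$ eigenvectors and of $\Theta_1(\rho-\rho_*)$. Split $w\cdot w'=Q_1+Q_2$ along $\Pi$ and $\Pi^\perp$. Then

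$$
M\iint Q_1^2Q_2^2\,d\bar\rho\,d\bar\rho\le\mathrm{tr}(\Pi\Sigma)\,s_{k+1}\le C\delta,\qquad M\iint(Q_1^2+Q_2^2)\,d\bar\rho\,d\bar\rho\le C .
$$

For $p\ge4$,

$$
|(Q_1+Q_2)^p-Q_1^p-Q_2^p|\le2^p|Q_1Q_2|(|Q_1|+|Q_2|).
$$

By Cauchy–Schwarz, the part of $\Theta_p(\rho-\rho_*)$ that involves both subspaces has squared norm at most $C_p\sqrt\delta$. For $p=2$ the mixed part is also small, because

$$
\|\Pi\Sigma\Pi^\perp\|\le s_{k+1},\qquad \|\Pi\Theta_2(\rho_*)\|^2\le(k_0+1)/M
$$

in Hilbert–Schmidt norm. Hence $u$ is close to $\mathbb E[u\mid\Pi x]+u'$.

For any unit tensor $X$ of order $l\ge1$, contracting one index shows that

$$
\sqrt M\int\langle X,(\Pi^\perp w)^{\otimes l}\rangle^2d\bar\rho\le s_{k+1}\le\delta .
$$

By Cauchy–Schwarz, every matrix flattening of the projected tensor $\Theta_p(\rho-\rho_*)$ has operator norm at most $\delta$. Its nontrivial self-contractions therefore have norm at most $C\delta$.

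The fourth-moment theorem [19, Theorems 5.2.7 and 6.2.3] states that finitely many multiple Wiener integrals of fixed orders, with convergent covariances and vanishing self-contractions, converge jointly to a Gaussian vector. This gives (ii) when $\delta$ is small.

Finally, replace $\Pi$ by the nearest member of an operator-norm net of projectors of rank at most $k_0+1$. The net has size $e^{CN}$, and conditional expectations of polynomials of bounded degree are Lipschitz in $\Pi$. For fixed $\Pi$, the truncated functions $\mathbb E[u\mid\Pi x]$ lie in a bounded set of bounded dimension. A finite cover of this set gives the classes. ∎

Let $R(u)=(u(x^\mu)-\sqrt\gamma z^\mu)_{\mu\le P}$ be the residual vector. Define $R^G(u)$ by replacing $u(x^\mu)$ with $G^\mu(u)$, where the $G^\mu$ are independent isonormal Gaussian processes on $L^2$.

**Proposition 1.** Fix $\hat\beta>0$, and let $\pi$ be any deterministic probability measure on $\mathcal U$. The quantity

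$$
\frac1{\hat\beta P}\ln\int e^{-\hat\beta|R(u)|^2}d\pi(u)
$$

and its analogue for $R^G$ are w.h.p. within $o(1)$ of the same deterministic number. For large $M$ and $N$, each exceeds that number by $\epsilon$ with probability at most $e^{-cP}$, where $c=c(\epsilon)>0$ does not depend on $\hat\beta$.

*Proof.* **Concentration.** Adding one example with residual $X(u)$ changes the logarithm of the integral, divided by $\hat\beta$, by

$$
\hat\beta^{-1}\ln\langle e^{-\hat\beta X^2}\rangle\in[-\langle X^2\rangle,0]. \tag{A1}
$$

Here the Gibbs average does not involve that example. The Doob martingale increments are thus bounded above and conditionally uniformly integrable, independently of $\hat\beta$. Their conditional moment generating functions are $1+o(t)$ as $t\downarrow0$. This gives an exponential upper tail about the mean, and hence concentration in $L^1$.

There are only $e^{C_\eta N}=e^{o(P)}$ classes in Lemma 3. So the quantity in the proposition is, up to $o(1)$, the largest of the corresponding expectations over single classes. It suffices to compare expectations for a probability measure $\pi$ carried by one class.

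**Replacement.** Replace the examples one at a time by $\zeta(x^\mu)+G^\mu(u')-\sqrt\gamma z^\mu$. By (A1) and uniform integrability, the logarithm of $\langle e^{-\hat\beta X^2}\rangle$ may be truncated and then approximated by a polynomial. The expectation of that polynomial involves the joint law of only boundedly many $X(u)$. By Lemma 3, each replacement costs $o_\eta(1)$. In the same way, $G^\mu(u)$ may be replaced by the sum of independent terms $G^\mu(\zeta)+G^\mu(u')$.

**Rotation.** The two resulting models differ only in the vectors $(\zeta(x^\mu))_\mu$ and $(G^\mu(\zeta))_\mu$. The remaining process is independent of these vectors and invariant under rotations of $\mathbb R^P$. We may therefore align them. By uniform integrability, their mean squared distance is then $o(P)$.

This changes the expectation by $o(1)$. To see it, use $|X+Y|^2\le(1+\epsilon)|X|^2+(1+\epsilon^{-1})|Y|^2$ together with Jensen's inequality $\int e^{-(1+\epsilon)U}d\pi\ge(\int e^{-U}d\pi)^{1+\epsilon}$. Now let $\eta\to0$. ∎

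## APPENDIX B: The spin-glass problem

Let $H$ be the centered Gaussian field on the unit sphere with covariance $N\xi(w\cdot w')$. Put

$$
\Psi_N(r,b)=\sup_{d(\rho)\le r}\Big[\frac bN\int H\,d\rho-Ts(\rho)\Big].
$$

**Proposition 2.** $\Psi_N(r,b)\to\Psi(r,b)$ in probability. The upper bound $\Psi_N\le\Psi+o(1)$ holds already at fixed $M$.

We use two known facts. They concern a Gaussian field $\tilde H$ on the sphere with covariance $N\sum_{p\ge2}\tilde\xi_p(w\cdot w')^p$, whose coefficients decay exponentially.

- The free entropy $N^{-1}\ln\int e^{\theta\tilde H}$ converges in probability to $\min_\chi\mathcal P_0(\chi)$, with $\tilde\xi$ in place of $\xi$ [20].
- If $\tilde\xi_p>0$ for all $p\ge2$, the Ghirlanda–Guerra identities hold in the limit, and the limiting overlap has distribution function $-\chi'$ for the minimizer $\chi$ [17,20,21].

**Lemma 4** (cf. Ref. [17]). For such a field and any $\epsilon>0$, w.h.p. there is a probability measure $\pi$ on the sphere such that $\|\int ww^{\mathsf T}d\pi\|\le\epsilon$ in Hilbert–Schmidt norm and

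$$
\theta\int\tilde H\,d\pi-\mathrm{KL}(\pi\,\|\,\mathrm{uniform})\ge\ln\int e^{\theta\tilde H}-\epsilon N .
$$

*Proof.* Assume $\theta>0$, the other case being trivial. After a uniformly small perturbation of $\tilde H/N$, all $\tilde\xi_p$ with $p\ge2$ are positive.

We first show that zero belongs to the support of the overlap. Otherwise the minimizer equals a constant $c$ on a maximal interval $[0,q_0]$ with $q_0>0$. Replace $\chi$ by $\min(\chi,c-\delta)$, or replace its initial part by its tangent of slope $-\delta$. Letting $\delta\to0$ in these two variations gives

$$
\int_0^{q_0}(\theta^2\tilde\xi''-c^{-2})\,du\le0\le\int_0^{q_0}(\theta^2\tilde\xi''-c^{-2})(q_0-u)\,du .
$$

This is impossible, because $\tilde\xi''$ is strictly increasing.

Let $p_n$ be the limiting probability that $n$ replicas have all pairwise overlaps in $[-\eta,\eta]$, where $\eta$ is not an atom of the overlap. The Ghirlanda–Guerra identities and a union bound give $p_n-p_{n+1}\le p_n(1-p_2)$. Hence $p_n\ge p_2^{n-1}>0$. By Gaussian concentration of restricted free entropies, this event has Gibbs weight $e^{-o(N)}$ w.h.p.

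Condition the $n$ replicas on this event, and let $\pi$ be the law of one of them. Its relative entropy with respect to the Gibbs measure is $o(N)$, and $\|\int ww^{\mathsf T}d\pi\|^2\le1/n+\eta^2$. ∎

*Proof of Proposition 2.* Discard the degrees above $p_0$. By the Sudakov–Fernique inequality and Gaussian concentration, this changes $H/N$ uniformly by $o_{p_0}(1)$. It changes $F$ by at most $\frac12\theta^2\sum_{p>p_0}\xi_p$. We may thus work with a polynomial $H$, keeping the full $\xi$ in $D$ and $d$. The spaces $V_k$ built from the degrees $p\le p_0$ are finite dimensional, and their union over $k$ and $p_0$ is dense in $V$.

**Embedding.** We construct an isometry $\Lambda$ from each $V_k$ into $\mathbb R^N$, starting from $\Lambda e_j=B_j$. Write $X_k=\Lambda V_k$. At stage $k$, reveal the tensor coefficients of $H$ that have at most one index outside $X_k$. The space $X_k$ is determined by the earlier stages, so the unrevealed coefficients remain independent standard Gaussians.

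The newly revealed coefficients are of two kinds. Finitely many have all their indices in $X_k$, and they contribute $O(\sqrt N)$ to $H$. The others form a standard Gaussian matrix

$$
Z_k:V_{k+1}\ominus V_k\to X_k^\perp .
$$

Define $\Lambda$ on $V_{k+1}\ominus V_k$ as the isometric polar factor of $Z_k$. Then $Z_k/\sqrt N=\Lambda+o(1)$.

If $\Lambda v_k$ is the projection of $w$ onto $X_k$, the matrix $Z_k$ contributes $\sqrt N\,w\cdot Z_k(a(v_k)-a(v_{k-1}))$ to $H(w)$. Sum these contributions. For $w=\Lambda v+y$ with $v\in V_k$ and $y\perp X_k$, we obtain, uniformly in $w$,

$$
H(w)=Nh(v)+N\,y\cdot\Lambda a(v)+H_v(y)+o(N). \tag{B1}
$$

Conditionally on the revealed coefficients, $H_v$ is a centered Gaussian field with covariance

$$
N[\xi(q+y\cdot y')-\xi(q)-\xi'(q)\,y\cdot y'],\qquad q=|v|^2 .
$$

After rescaling, the first fact above shows that its free entropy on the sphere $|y|^2=1-q$ tends to $F(\theta,q)$. The convergence is uniform in $v$, because these polynomials, divided by $N$, are equicontinuous w.h.p.

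**Upper bound.** Fix $k_0$ and consider any $\rho$ with $d(\rho)\le r$. For some $k<k_0$, the mean square of the component of $w$ in $X_{k+1}\ominus X_k$ is at most $1/k_0$. For this $k$, the middle term of (B1) averages to at most $CN/\sqrt{k_0}$. The law $\nu$ of $v$ satisfies $D(\nu)\le d(\rho)$, since its tensors are orthogonal projections of those of $\rho$.

Under the uniform measure, $v$ has density $e^{o(N)}(1-|v|^2)^{N'/2}$, where $N'=N-\dim V_k-2$. The Gibbs variational inequality therefore gives

$$
\frac bN\int H_v(y)\,d\rho-Ts(\rho)\le T\int\Big[F(b/T,|v|^2)+\frac{N'}{2N}\ln(1-|v|^2)\Big]d\nu+o(1).
$$

All terms other than the logarithm are bounded. Only measures with a bounded logarithmic integral can thus matter, and for these we may replace $N'/N$ by one. Approximate $\nu$ by a finitely supported measure and use the continuity of $\Psi$ in $r$. Then let $k_0,p_0\to\infty$.

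**Lower bound.** Fix $M$ and a measure $\nu$ with finitely many atoms $v_i\in V_k$. Choose an atom according to $\nu$, and draw $v$ from the uniform-measure marginal conditioned on a small ball around it. Draw the direction of $y$ from the measure that Lemma 4 provides for $H_{v_i}$.

The middle term of (B1) is then small on average, and so is $y\cdot y'$ for two independent samples. The resulting $\rho$ has objective at least $\int(bh+\Omega_b)\,d\nu-\epsilon$. The even part of $u_\rho$ has norm at most $D(\nu)+\epsilon$.

It remains to remove the linear part of $u_\rho$. Symmetrize $\rho$ under $w\to-w$. This leaves $\int H\,d\rho$ unchanged and does not increase $s$. Then mix in, with weight $M^{-1/4}$, the von Mises–Fisher law with mean $M^{-3/4}\sum_jB_j$. The linear parts of student and teacher now agree. As $N\to\infty$, the even part changes by $O(M^{-1/4})$ and the objective decreases by at most $O(M^{-1/4})$. Let $M\to\infty$. ∎

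## APPENDIX C: Proof of Theorem 1

### 1. Uniqueness of the minimizer

The function $\phi$ is convex. By (5) and (7), it diverges at $0$ and at $\infty$. By (8), it is positive.

Suppose that $\phi$ is constant on $[r_1,r_2]$ with $r_1<r_2$, and let $b$ be the maximizer in (6) at the midpoint. For this $b$, the bracket in (6) is convex in $r$ and is maximal at the midpoint, so it is constant on the interval.

If $b=0$, then $S$ is constant there. Since $S$ is convex, nonincreasing and zero for $r\ge r_0$, this forces $\phi=TS=0$, a contradiction.

If $b>0$, then $\Psi(\cdot,b)$ is affine with positive slope on the interval. Take nearly optimal measures $\nu_1,\nu_2$ at $r_1,r_2$, with a common $M$. Their average is nearly optimal at the midpoint. The three distances $D$ must therefore approach $r_1$, $r_2$ and $(r_1+r_2)/2$.

So the triangle inequality is asymptotically an equality, and the tensors of $(\nu_1-\nu_*)/r_1$ and $(\nu_2-\nu_*)/r_2$ asymptotically coincide. In particular,

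$$
\frac{1-\Delta_p(\nu_1)}{r_1}-\frac{1-\Delta_p(\nu_2)}{r_2}\to0\qquad\text{whenever }\xi_p>0 .
$$

The logarithmic integrals of $\nu_1$ and $\nu_2$ are bounded, so both $\Delta_p$ are uniformly small for large $p$. This forces $r_1=r_2$, again a contradiction. Continuity of $r_*$ in $\alpha$ follows from uniqueness.

### 2. Part (a)

The standard inequalities for Gaussian and Rademacher processes used below are in Ref. [22]. For an interval $I$, let $I^\epsilon$ be its $\epsilon$-neighborhood. Let $f_n(I)$ be the free energy of an $n$-unit student restricted to $d\in I$. Put

$$
\mathcal F(\rho)=\frac{|R(u_\rho)|^2}{2NM}+Ts(\rho),\qquad \mathcal F(I)=\inf_{d(\rho)\in I}\mathcal F(\rho).
$$

A superscript $G$ denotes the Gaussian model. By the Gibbs principle, $f_n(I)$ is the minimum of

$$
\frac{\mathbb E_\pi|R|^2}{2NM}+\frac T{Nn}\mathrm{KL}(\pi\,\|\,\mathrm{uniform})
$$

over laws $\pi$ of $n$ units carried by $\{d\in I\}$.

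**Large distances.** Mixing $\rho$ with $\rho_*$ rescales $u_\rho$. Uniform integrability therefore gives $\mathbb E|u_\rho|\ge c\,d(\rho)$ whenever $d(\rho)\ge1$. By symmetrization and contraction,

$$
\mathbb E\sup_\rho\Big[\mathbb E|u_\rho|-\frac1P\sum_\mu|u_\rho(x^\mu)|\Big]\le C\sqrt{NM/P}.
$$

So, with probability as close to one as we wish, students with sufficiently large $d$ have arbitrarily large training error. We may restrict to bounded $I$.

**Changing the width.** Sample $n=\kappa M$ units from $\rho$, either independently or, if $\rho$ is a network, without replacement. In both models, w.h.p. the output vector of every single unit has squared norm at most $CP$. The sample $\hat\rho$ is unbiased and satisfies

$$
\mathbb E\|u_{\hat\rho}-u_\rho\|^2+\frac1P\,\mathbb E|R(u_{\hat\rho})-R(u_\rho)|^2\le\frac C\kappa. \tag{C1}
$$

Relative entropy per unit does not increase when we pass to a marginal of an exchangeable law. Together with the convexity of $|R|^2$, this gives

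$$
\inf\mathcal F\le f_n(\mathbb R_+)\le\inf\mathcal F+C/\kappa. \tag{C2}
$$

By (C1), the sample has $d\in I^\epsilon$ with probability $1-o_\kappa(1)$ if $d(\rho)\in I$. Conditioning on this event gives, for $n\le K$,

$$
f_n(I^\epsilon)\le(1+o_\kappa(1))\min\{f_K(I),\mathcal F(I)\}+o_\kappa(1). \tag{C3}
$$

For a converse, note that $\mathcal U$ has Gaussian width at most $C\sqrt{NM}$. By Sudakov's inequality, it is covered by $e^{C_\epsilon NM}$ balls of radius $\epsilon/2$. Condition the restricted Gibbs measure on the ball of largest weight, and take its one-unit marginal. By convexity,

$$
\mathcal F(I^\epsilon)\le f_n(I)+TC_\epsilon/\kappa. \tag{C4}
$$

At fixed $\kappa$, Proposition 1 applies with $\hat\beta=\kappa/2T$. It gives $f_n(I)=f_n^G(I)+o(1)$.

**Gordon's comparison.** We use the following result [15]. Let $G$ be a standard Gaussian matrix, and let $\psi$ be continuous on a product of compact sets. Let $\mathsf g,\mathsf g'$ be independent standard Gaussian vectors. Then the lower tail of

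$$
\min_u\max_y\,[y\cdot Gu+\psi(u,y)]
$$

is at most twice that of

$$
\min_u\max_y\,\big[|u|\,\mathsf g\cdot y+|y|\,\mathsf g'\cdot u+\psi(u,y)\big].
$$

If the sets are convex and $\psi$ is convex–concave, the same holds for the upper tail. The result extends to our compact subsets of $L^2$ and to the lower semicontinuous entropy by finite-dimensional and monotone approximation.

Write $\frac12|R^G|^2=\max_y(y\cdot R^G-\frac12|y|^2)$, treat the label noise as one more coordinate of $u$, and set $|y|=b\sqrt{NM}$. The auxiliary objective, divided by $NM$, is

$$
b\sqrt{\alpha(d(\rho)^2+\gamma)}-\frac{b^2}2-\frac bN\int H\,d\rho+Ts(\rho)+o(1).
$$

The linear Hermite part has been absorbed in $o(1)$, since it contributes $O(M^{-1/2})$.

The function $\Psi_N$ is monotone in $r$ and Lipschitz in $b$, so Proposition 2 holds locally uniformly. The lower-tail comparison, with (5) near $r=0$, gives

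$$
\mathcal F^G(I)\ge\inf_I\phi-o(1).
$$

On the convex set $\{d\le r\}$, replace $d(\rho)$ by $r$ and exchange the minimum and maximum by the minimax theorem. The upper-tail comparison then gives

$$
\mathcal F^G([0,r])\le\phi(r)+o(1).
$$

Combine these bounds with (C2)–(C4), letting $\kappa\to\infty$ and then $\epsilon\to0$. We obtain

$$
f_K(I)\ge\inf_I\phi-o(1),\qquad f\le\phi(r_*)+o(1).
$$

The Gibbs probability of $\{d\in I\}$ is $e^{-NK(f_K(I)-f)/T}$. Part (a) now follows from the uniqueness of $r_*$.

### 3. Part (b)

We first claim that

$$
\sup_{d(\rho)\le r}\frac1N\int H\,d\rho\le W(r)+o(1). \tag{C5}
$$

Fix $M$ and smear $\rho$ uniformly over caps of radius $\delta$. The result has $s\le\ln(C/\delta)$. The distance $d$ changes by at most $C\sqrt M\delta$, and $N^{-1}\int H\,d\rho$ changes by $o_\delta(1)$. Apply the upper bound in Proposition 2, together with $\Psi(\cdot,1)\le W$. Letting $T\to0$ and then $\delta\to0$ proves (C5).

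Now let $\gamma=0$ and $c_0=r-W(r)/\sqrt\alpha>0$. Mixing with $\rho_*$ shrinks the residual, so it suffices to consider $d(\rho)=r$. By (C1), we may replace $\rho$ by a network with $\kappa M$ units, changing $d$ and $|R|/\sqrt P$ by at most a small $\epsilon$.

Partition the networks with $\kappa M$ units and $|d-r|\le\epsilon$ into cells. Within a cell, corresponding weight vectors are within distance $\eta$, and the functions $u$ are within $L^2$ distance $\eta$. A volume bound and Sudakov's inequality show that $e^{C_\eta P}$ cells suffice. Choose one representative in each cell.

Symmetrization, contraction and Dudley's bound give

$$
\mathbb E\sup\frac1P\sum_\mu|u(x^\mu)-\tilde u(x^\mu)|\le C\eta\sqrt{\ln(1/\eta)},
$$

where the supremum runs over pairs in a common cell. So, with probability $1-o_\eta(1)$, every network differs from its representative by at most $\eta^{1/4}$ on all but $\eta^{1/4}P$ examples.

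Fix a set of $\lceil(1-\eta^{1/4})P\rceil$ examples. If $\epsilon$ and $\eta$ are small, Gordon's comparison and (C5) show that w.h.p. all representatives have $|R^G|\ge\frac34c_0\sqrt P$ on this set. Apply Proposition 1 to the uniform measure on the representatives, with $\hat\beta$ large compared with $C_\eta$. It gives $|R|\ge\frac12c_0\sqrt P$ for all representatives on this set, except with probability $e^{-cP}$.

The constant $c$ does not depend on $\eta$. For small $\eta$ we may therefore take a union bound over all such sets of examples. It follows that w.h.p. every student with $d\ge r$ has $|R|\ge\frac14c_0\sqrt P$. ∎
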